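# Large Scale Mixed-Integer Packing: Primal Recovery within a Logarithmic Factor of the Hereditary Duality Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study mixed-integer programs in which bounded subsystems share $m$ resources, use nonnegative amounts of them, and can be switched off. Vujanic, Mohajerin Esfahani, Goulart and Morari recover from the dual a feasible solution that loses at most $(m+1)\gamma$, where $\gamma$ is the largest profit of one subsystem. We give a randomized method that returns a feasible solution, never loses more than $m\gamma$, and has expected loss $O(g\log 2m)+\varepsilon$. Here $g$ is the hereditary duality gap: the largest gap obtainable from the options in the fractional part of the relaxed solution, by deleting options and changing the resource vector. The method needs no uniqueness assumption and runs in expected polynomial time, given a solver for single subsystems. We also bound its expected loss by $O(\gamma\sqrt{m\tau})+\varepsilon$, where $\tau\le m$ measures the diversity of resource usage. This order is optimal as a bound on the duality gap.**

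## I. Introduction

We consider the mixed-integer program

$$\left\{\begin{array}{ll} \underset{x}{\text{minimize}} & \sum_{i\in I} c_i^\top x_i \\ \text{subject to} & \sum_{i\in I} H_i x_i \leq b \\ & x_i \in X_i \qquad \forall i \in I, \end{array}\right. \tag{$\mathcal P$}$$

with rational data, a resource vector $b\in\mathbb R^m$, and bounded mixed-integer polyhedral sets $X_i$, called *subsystems*. Throughout, we work in the packing setting of Vujanic et al. [24].

*Assumption 1:* $b\ge0$, and for every $i\in I$ we have $0\in X_i$ and $H_ix_i\ge0$ on $X_i$.

Multidimensional knapsack problems and the shipment models of [6] are of this kind. Once the sets $X_i$ are convexified, an optimal solution can be chosen with at most $m$ fractional subsystems. Switching these off restores feasibility, at a price of up to one subsystem's profit per resource.

That price can be far above the duality gap. We identify a quantity that determines the worst-case gap of any given collection of options up to a logarithmic factor, and we give an efficient method that attains the resulting bound.

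### *Previous Results and Current Contribution*

Let $\gamma_i=\max_{x_i\in X_i}(-c_i^\top x_i)$ and $\gamma=\max_i\gamma_i$. Under Assumption 1, and assuming that the convexified problem has a unique optimizer, [24, Thm. 3] gives a feasible $\hat x$ with

$$J_{\mathcal P}(\hat x)-J^\star_{\mathcal P}\le(m+1)\gamma. \tag{1}$$

(The minus sign in $\gamma_i$ is missing from the printed statement.)

The factor $m+1$ is lowered to $m$ in [23]. Following [1], the bounds of [22], [3] use the nonconvexities of individual subsystems in place of $\gamma$. Recent work reaches Shapley–Folkman bounds with fewer oracle calls [8], treats $M$-convex subsystems with an $O(m)$ constraint residual [16], and sharpens the gap for smooth subsystems [7]. For knapsack problems, [4] uses a rounding step with an additive loss of $m-1$ items. Bounds that charge each fractional subsystem separately can be of order $m\gamma$ when the gap is at most $\gamma$ (Example 1).

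The closest earlier work is in discrepancy theory. Lovász, Spencer and Vesztergombi [15] relate rounding errors to hereditary discrepancy. Bansal [2], and for arbitrary norms Dadush, Nikolov, Talwar and Tomczak-Jaegermann [5], attain hereditary discrepancy efficiently up to logarithmic factors. These results control a *norm* of the constraint error. For $\mathcal P$ the error must be nonpositive in every row, so the set of admissible moves is not symmetric. We know of no earlier guarantee of the hereditary type for this problem.

The contributions, all under Assumption 1, are as follows.

- We define *steering margins* $\mu_k\le k\gamma$ and replace the right-hand side of (1) by $O(\sum_{k\le m}\mu_k/k)+\varepsilon$ in expectation. The loss never exceeds $m\gamma$, and uniqueness is not needed.
- We show that $\sum_{k\le m}\mu_k/k\le2(1+\ln m)g$, where $g$ is the hereditary duality gap of Section II-A. Hence the method attains, up to a factor $O(\log 2m)$ and the tolerance $\varepsilon$, every gap bound that stays valid when options are deleted and $b$ is changed.
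- We derive the explicit bound $O(\gamma\sqrt{m\tau})$, with matching examples.

Several ideas are borrowed. Making many variables integral by a random linear objective is due to Eldan and Singh [9]; see also Rothvoss [18]. The margins are a variant of fat-shattering [14], which Mendelson [17] connects with discrepancy. Our use of the Sauer–Shelah lemma is in the spirit of Elton [10].

The results have three limits. The worst case of the duality gap remains of order $m\gamma$. The quantity $g$ refers to finitely many points of each $X_i$, so bounds that exploit near-convexity of a single subsystem are not implied. Finally, our constants are large, and we make no numerical claims.

Section II introduces the margins and a perturbation scheme. Section III gives the algorithm and the main theorem, and Section IV the explicit bound. Proofs are in the Appendix.

*Notation*

$J^\star_{\mathcal A}$ is the optimal value of a problem $\mathcal A$, and $J_{\mathcal A}(x)$ is its objective at $x$. For $u\in X_i$ we call $p_i(u)=-c_i^\top u$ the *profit* and $H_iu$ the *usage*. The sum of the $m$ largest $\gamma_i$ (of all of them if $|I|<m$) is $\Gamma$. Vector inequalities are component-wise, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector.

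## II. Exploiting the response of the subsystems to prices

At prices $\lambda\ge0$, the *surplus* of $u\in X_i$ is

$$\ell_i(u,\lambda)=p_i(u)-\lambda^\top H_iu .$$

The Lagrangian dual of $\mathcal P$ is

$$\sup_{\lambda\ge0}\ \Big(-\lambda^\top b-\sum_{i\in I}\max_{u\in X_i}\ell_i(u,\lambda)\Big). \tag{$\mathcal D$}$$

The maximizations in $\mathcal D$ are the *inner problems*. We assume a solver that returns an optimal vertex of $\operatorname{conv}(X_i)$ for each of them. Replacing every $X_i$ in $\mathcal P$ by $\operatorname{conv}(X_i)$ gives a linear program $\mathcal P_{\rm LP}$ with $J^\star_{\mathcal P_{\rm LP}}=J^\star_{\mathcal D}\le J^\star_{\mathcal P}$ [11].

*Example 1:* Let $|I|=m$, $X_i=\{0,1\}$ and $c_i=-1$, and compare

$$\text{(a)}\ \ H_i=e_i,\quad b=\tfrac12\mathbf 1;\qquad\qquad \text{(b)}\ \ H_i=\mathbf 1+e_i,\quad b=\tfrac{m+1}{2}\mathbf 1 .$$

In both cases $\gamma=1$ and the coupling matrix is invertible. Adding its rows shows that $\frac12\mathbf 1$ is the unique optimizer of $\mathcal P_{\rm LP}$, so all $m$ subsystems are fractional. In (a) only $x=0$ is feasible, and the duality gap is $m/2$. In (b) any $\lfloor(m-1)/2\rfloor$ subsystems fit, and the gap is at most $1$.

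### A. A convexification of $\mathcal P$ and its menus

Write $\mathcal P_{\rm LP}$ with one weight $y_{iu}\ge0$ for each vertex $u$ of $\operatorname{conv}(X_i)$. This program has $|I|+m$ rows, and separation for its dual consists of the inner problems. A basic optimal solution can therefore be found in polynomial time with polynomially many inner solves [13, Lem. 6.5.15]. Its supports $W_i=\{u:y_{iu}>0\}$ satisfy

$$\sum_{i\in I}(|W_i|-1)\le m. \tag{2}$$

Fix any such solution and put

$$\bar x_i=\sum_u y_{iu}u,\qquad I_1=\{i:\bar x_i\in X_i\},\qquad I_2=I\setminus I_1 .$$

For $i\in I_2$ we have $|W_i|\ge2$, so $|I_2|\le m$. We call $V_i=W_i\cup\{0\}$ the *menu* of subsystem $i\in I_2$, and its points *options*.

A *restricted problem* is obtained by choosing sets $U_i$ with $0\in U_i\subseteq V_i$ and a vector $b'\ge0$:

$$\text{minimize }\sum_{i\in I_2}c_i^\top x_i\quad\text{subject to}\quad\sum_{i\in I_2}H_ix_i\le b',\quad x_i\in U_i. \tag{3}$$

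Its duality gap is its optimal value minus that of its convexification.

*Definition 1:* $g_k$ is the supremum of the duality gaps of the problems (3) in which at most $k$ of the sets $U_i$ differ from $\{0\}$. The *hereditary duality gap* is $g=g_m$.

The costs and usages in (3) are those of the given instance. If $X_i=\{0,1\}$, a restricted problem is just a subset of the fractional items with a new capacity vector.

### B. Steering margins

We now measure how strongly one price vector can control several subsystems independently.

*Definition 2:* A *switch* consists of an index $i\in I_2$ and two distinct options $u_i^+,u_i^-\in V_i$. A family of switches on distinct subsystems $i\in K$ is *steerable with margins* $s_i>0$ if, for every $\xi\in\{-1,1\}^K$, there is $\lambda\ge0$ such that for all $i\in K$

$$\ell_i(u_i^+,\lambda)-\ell_i(u_i^-,\lambda)=\xi_is_i, \tag{4a}$$

$$\ell_i(u_i^+,\lambda),\ \ell_i(u_i^-,\lambda)\ge0\quad\text{if both options are nonzero.} \tag{4b}$$

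We let $\mu_k$ be the supremum of $\sum_{i\in K}s_i$ over steerable families with $|K|\le k$, the empty family included.

*Theorem 1:* Under Assumption 1, $\mu_k/k$ is nonincreasing in $k$, and

$$\mu_k\le\min\{k\gamma,\ 2g_k\},\qquad k=1,\dots,m.$$

*Proof:* See Appendix A. ∎

*Example 1 (continued):* Take $u_i^+=1$ and $u_i^-=0$. In (a), the prices $\lambda_i=1-\xi_i$ steer all subsystems with margin $1$, so $\mu_k=k$.

In (b), $\ell_i(1,\lambda)=1-\|\lambda\|_1-\lambda_i$. Given a steerable family, choose $\xi_{i_0}=1$ for one index and $\xi_i=-1$ for the others. Then $s_{i_0}\le1-\|\lambda\|_1$, and $s_i\le\lambda_i$ for $i\ne i_0$. Hence $\mu_k\le1$ for all $k$.

### C. Perturbation scheme

Suppose we penalize one of two options of a subsystem. Both can stay in use only if the prices offset the penalty exactly. When the margins are small, prices cannot do this for many random penalties at once.

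Let $\emptyset\ne A\subseteq I_2$ and $\bar b\ge0$. For $i\in A$, let $0\in U_i\subseteq V_i$, and let $r_i\ge1$ be the number of nonzero options in $U_i$. Form pairs as follows:

- If $r_i=1$, the set $U_i$ is the only pair.
- If $r_i\ge2$, take any $\lfloor r_i/2\rfloor$ disjoint pairs of nonzero options.

Let $q_i$ be the number of pairs of subsystem $i$, and put $N=\sum_{i\in A}q_i$ and $R=\sum_{i\in A}r_i$. We have $q_i\le|W_i|-1$, $r_i\le2(|W_i|-1)$ and $r_i\le3q_i$. By (2),

$$N\le m,\qquad R\le2m,\qquad R\le3N. \tag{5}$$

A *trial at level* $\theta>0$ picks one member $u$ of each pair, uniformly and independently, and gives it the penalty $\pi_{iu}=\theta q_i$. All other penalties are zero. It then solves

$$\left\{\begin{array}{ll} \underset{y\ge0}{\text{maximize}} & \sum_{i\in A}\sum_{u\in U_i}\big(p_i(u)-\pi_{iu}\big)y_{iu}\\ \text{subject to} & \sum_{i\in A}\sum_{u\in U_i}y_{iu}H_iu\le\bar b\\ & \sum_{u\in U_i}y_{iu}=1\qquad\forall i\in A.\end{array}\right. \tag{$\mathcal P_\pi$}$$

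A pair is *resolved* by $y$ if one of its members has weight zero.

*Theorem 2:* Under Assumption 1, the unpenalized profit of every optimizer of $\mathcal P_\pi$ is at most $\theta N$ below the optimal value for $\pi=0$. If $\theta N\ge9\mu_N$, then with probability at least $1/2$ every optimizer resolves at least $N/16$ pairs.

*Proof:* See Appendix B. ∎

## III. A solution algorithm with complexity and performance guarantees

Algorithm 1 first solves the convexification and then removes the fractional part in stages. Each stage raises the penalty level until a trial resolves enough pairs. The numbers $\mu_k$ and $g$ are never computed.

---

**Algorithm 1** Recovery by random penalties

*Input:* the data of $\mathcal P$ and a rational tolerance $\varepsilon>0$.

*Convexification:*

1. Compute $\bar x$, $I_1$, $I_2$ and the menus $V_i$ as in Section II-A.
2. Set $\hat x_i=\bar x_i$ for $i\in I_1$. Set $A=I_2$, $U_i=V_i$, $\bar b=b-\sum_{i\in I_1}H_i\bar x_i$ and $\theta_0=\varepsilon/(48m)$.

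*Rectification:* while $A\ne\emptyset$, perform the following stage.

3. Form the pairs. Run independent trials at the levels $\theta_0,\frac43\theta_0,(\frac43)^2\theta_0,\dots$, and accept the first optimizer $y$ that resolves at least $N/16$ pairs.
4. Delete from each $U_i$ the nonzero options of weight zero.
5. For each $i\in A$ with an option $u$ of weight one, set $\hat x_i=u$, subtract $H_iu$ from $\bar b$, and remove $i$ from $A$.

*Output:* the cheaper of $\hat x$ and the point obtained from it by setting $\hat x_i=0$ for all $i\in I_2$.

---

*Theorem 3:* Under Assumption 1, Algorithm 1 stops with probability one. Its output $\hat x$ is feasible for $\mathcal P$, always satisfies $J_{\mathcal P}(\hat x)-J^\star_{\mathcal D}\le\Gamma\le m\gamma$, and

$$\mathbb E\,J_{\mathcal P}(\hat x)-J^\star_{\mathcal D}\ \le\ 864\sum_{k=1}^m\frac{\mu_k}{k}+\varepsilon\ \le\ 1728\,(1+\ln m)\,g+\varepsilon. \tag{6}$$

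The rectification solves an expected number $O\big(\log(2m)\log(2+m\gamma/\varepsilon)\big)$ of linear programs, each with at most $3m$ variables.

*Proof:* See Appendix C. ∎

Since $J^\star_{\mathcal D}\le J^\star_{\mathcal P}$, the same bounds hold for the loss in (1). In Example 1(b), (6) gives $O(\log 2m)+\varepsilon$ where (1) gives $m+1$. If $g_k\le Gk^\nu$ for all $k$ and some $\nu\in(0,1]$, the logarithm disappears: by Theorem 1, the sum in (6) is at most $2Gm^\nu/\nu$. By Markov's inequality, the best of $t$ runs is within twice (6) with probability at least $1-2^{-t}$.

The margins thus determine the hereditary gap up to a logarithmic factor.

*Corollary 1:* Under Assumption 1,

$$\frac{\mu_m}{2}\ \le\ g\ \le\ 864\sum_{k=1}^m\frac{\mu_k}{k}\ \le\ 864\,(1+\ln m)\,\mu_m .$$

*Proof:* See Appendix C. ∎

*Remark 1:* Corollary 1 also sharpens the guarantee for the algorithm of [24] itself. Under the uniqueness assumption made there, and once its averaging has converged, that algorithm fixes $\bar x_i$ on $I_1$ and solves the coupled mixed-integer program on $I_2$ exactly. Its loss is therefore at most $g$. Algorithm 1 replaces this coupled integer program by linear programs.

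## IV. Application Example: Shipments with similar product mixes

### A. Model for the Optimization Problem

Let $\tau\ge1$ be the smallest number such that

$$\sum_{j=1}^m\lambda_j\max_{a\in E}a_j\ \le\ \tau\max_{a\in E}\lambda^\top a \tag{7}$$

for all $\lambda\ge0$ and all finite nonempty sets $E$ of usage vectors. Each term on the left is at most the maximum on the right, so $\tau\le m$ for every instance.

In supply problems $\tau$ can be independent of $m$. Suppose that customer $i$ orders $D^i\in\mathbb R^m_+$, that the shipments $S^i$ share an inventory $b$, and that rewards are linear in $(w^i,S^i)$. A served customer must receive at least a fraction $\alpha\in(0,1]$ of each product ordered:

$$\alpha w^iD^i\le S^i\le w^iD^i,\qquad w^i\in\{0,1\}. \tag{8}$$

Assume there are $L$ market segments, each with a profile $\omega\in\mathbb R^m_+$, and that each order in a segment satisfies $t_i\omega\le D^i\le\kappa t_i\omega$ for some size $t_i>0$. The sizes are arbitrary.

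Then $\tau\le L\kappa/\alpha$. To see this, take in each segment a nonzero shipment in $E$ whose customer has the largest size. Multiplied by $\kappa/\alpha$, it dominates all shipments of that segment in $E$. Summing over the segments gives (7).

For $\alpha=1$, (8) is the complete-shipment case of the model in [6], [24]. For $\alpha<1$, that model bounds only the total quantity shipped. Theorem 3 still applies to it, but the estimate of $\tau$ above does not.

### B. Applying the Proposed Method

*Theorem 4:* Let Assumption 1 hold. For $n=m$, and also for $n=|I|$ if $|I|<m$,

$$\sum_{k=1}^m\frac{\mu_k}{k}\ \le\ 250\,\gamma\sqrt{\tau n}\,\Big(1+\ln\frac mn\Big)^{3/2}. \tag{9}$$

In particular, the expected loss of Algorithm 1 is $O(\gamma\sqrt{m\tau})+\varepsilon$.

Conversely, for every integer $L\ge1$ and every power of two $k$, there is an instance satisfying Assumption 1 with $m=2kL$, $\gamma=1$, $\tau\le3L$ and duality gap at least $\sqrt{mL/32}$.

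*Proof:* See Appendix D. ∎

For (8) with fixed $L$, $\kappa$ and $\alpha$, the loss is thus of order $\gamma\sqrt m$, whatever the inventories and order sizes. The bound also widens the regime in which the relative loss vanishes. If the optimal profit is of order $\gamma|I|$, then (1) requires $|I|/m\to\infty$. By (9), and with $\varepsilon\le\gamma$, it suffices that $|I|/(\tau\log^3 2m)\to\infty$.

## Appendix

### A. Proof of Theorem 1

A subfamily of a steerable family is steerable. Removing the smallest of $k+1$ margins retains at least the fraction $k/(k+1)$ of their sum. Hence $\mu_k/k\ge\mu_{k+1}/(k+1)$.

Now fix a steerable family. For each $i$, choose a sign that favors a nonzero option $u$. The other option has nonnegative surplus, either because it is $0$ or by (4b). So $s_i\le\ell_i(u,\lambda)\le\gamma$, which gives $\mu_k\le k\gamma$.

Moreover, by (4), both surpluses are at least $-s_i$ at every steering price $\lambda$. Therefore

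$$\lambda^\top H_iu_i^\pm\le2\gamma . \tag{10}$$

To compare with $g_k$, consider (3) with $U_i=\{0,u_i^+,u_i^-\}$ for $i\in K$, with $U_i=\{0\}$ otherwise, and with

$$z_i=\tfrac12(u_i^++u_i^-),\qquad b'=\sum_{i\in K}H_iz_i .$$

The point $z$ is feasible for the convexification. Let $x$ be any feasible point of (3). Put $\xi_i=-1$ if $x_i=u_i^+$ and $\xi_i=1$ otherwise, and let $\lambda$ steer $\xi$. Then

$$\ell_i(z_i,\lambda)-\ell_i(x_i,\lambda)\ge s_i/2\qquad\forall i\in K.$$

If $x_i\in\{u_i^+,u_i^-\}$, this follows from (4a). Otherwise $x_i=0$, and by (4) the two surpluses are nonnegative and differ by $s_i$, so their mean is at least $s_i/2$. Summing over $K$,

$$\sum_{i\in K}\big(p_i(z_i)-p_i(x_i)\big)\ \ge\ \frac12\sum_{i\in K}s_i+\lambda^\top\Big(b'-\sum_{i\in K}H_ix_i\Big)\ \ge\ \frac12\sum_{i\in K}s_i .$$

As $x$ was arbitrary, the duality gap is at least $\frac12\sum_is_i$. Hence $\mu_k\le2g_k$. ∎

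### B. Proof of Theorem 2

We use the following classical result.

*Theorem 5 (Sauer–Shelah):* Let $d\ge0$. If a subset of $\{-1,1\}^n$ has more than $\sum_{j\le d}\binom nj$ elements, then it takes all sign patterns on some set of more than $d$ coordinates.

*Proof:* See [19]. ∎

We also use the standard estimate $\sum_{j\le aN}\binom Nj\le2^{h(a)N}$ for $0<a\le1/2$, where $h$ is the binary entropy. Note that $h(1/16)<0.34$ and $h(1/9)<0.51$.

*Proof of Theorem 2:* The feasible set of $\mathcal P_\pi$ is nonempty and does not depend on $\pi$. On it, the total penalty lies in $[0,\theta N]$. This proves the first claim.

Label the members of each pair $u^+$ and $u^-$. Encode a trial by $\xi\in\{-1,1\}^N$, with entry $1$ when $u^+$ is penalized. Call $\xi$ *bad* if some optimizer $y^\xi$ resolves fewer than $N/16$ pairs. We suppose that more than $2^{N-1}$ vectors are bad, and show that $\mu_N>\theta N/9$.

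*Step 1: prices.* For a bad $\xi$, let $\lambda^\xi\ge0$ and $(\nu_i)_{i\in A}$ be optimal multipliers of $\mathcal P_\pi$. By dual feasibility and complementary slackness,

$$\ell_i(u,\lambda^\xi)-\pi_{iu}\le\nu_i\quad\forall u\in U_i,\qquad\text{with equality if }y^\xi_{iu}>0 .$$

Both members of an unresolved pair attain equality, and exactly one of them is penalized. So the pair satisfies (4a) with margin $\theta q_i$ and with the sign that $\xi$ assigns to it. If both members are nonzero, then $r_i\ge2$ and the option $0$ is not penalized. In that case $\nu_i\ge0$, which gives (4b).

*Step 2: counting.* Let $f=\lceil N/16\rceil-1$. For each bad $\xi$, at least $N-f$ pairs are unresolved by $y^\xi$. Hence some fixed set $S$ of $N-f$ pairs is unresolved for more than $2^{N-1}/\binom Nf$ bad vectors. Let $\mathcal F$ be the set of their restrictions to $S$. Each restriction comes from at most $2^f$ vectors, so

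$$|\mathcal F|>2^{N-f-1}\Big/\binom Nf .$$

If $N\le16$, then $f=0$ and $|\mathcal F|>2^{N-1}\ge\sum_{j\le N/9}\binom Nj$. If $N\ge17$, then

$$\log_2|\mathcal F|>\Big(1-\frac1{16}-\frac1{17}-0.34\Big)N>0.53N,$$

and again $|\mathcal F|>\sum_{j\le N/9}\binom Nj$. By Theorem 5, $\mathcal F$ takes all sign patterns on a set $T\subseteq S$ of more than $N/9$ pairs.

*Step 3: a steerable family.* Let $K$ be the set of subsystems that own a pair in $T$, and select one such pair for each $i\in K$. Every sign pattern on the selected pairs extends to a bad $\xi$ for which all of them are unresolved. By Step 1 they form a steerable family with margins $\theta q_i$. Since $|K|\le N$,

$$\mu_N\ge\theta\sum_{i\in K}q_i\ge\theta|T|>\theta N/9. \qquad ∎$$

### C. Proofs of Theorem 3 and Corollary 1

*Feasibility.* After steps 4 and 5, the accepted $y$ restricted to the remaining options is feasible for the updated program. By Assumption 1, $\bar b$ therefore stays nonnegative, and $\hat x$ is feasible when $A$ becomes empty. A subsystem that remains in $A$ has at least two options of positive weight, so $r_i\ge1$ is maintained.

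The second output candidate is also feasible. Its cost exceeds $J^\star_{\mathcal D}$ by $\sum_{i\in I_2}p_i(\bar x_i)\le\Gamma$.

*Progress.* Let $N_t$ and $R_t$ be the values of $N$ and $R$ at the start of stage $t$. If $r_i\ge2$, each resolved pair of subsystem $i$ causes the deletion of a different nonzero option. If $r_i=1$, a resolved pair removes $i$ from $A$. Thus, by (5),

$$R_t-R_{t+1}\ge N_t/16\ge R_t/48. \tag{11}$$

There are at most $1+48\ln(2m)$ stages, and $\sum_tN_t\le32m$.

For $r\le R_t$ we have $\lceil r/3\rceil\le N_t$. Since $\mu_k/k$ is nonincreasing, every run satisfies

$$\sum_t\mu_{N_t}\le16\sum_t(R_t-R_{t+1})\frac{\mu_{N_t}}{N_t}\le16\sum_{r=1}^{2m}\frac{\mu_{\lceil r/3\rceil}}{\lceil r/3\rceil}\le48\sum_{k=1}^m\frac{\mu_k}k . \tag{12}$$

*Loss.* Let $v$ be the profit of the fixed subsystems plus the optimal value of the current program with $\pi=0$. Initially $v=-J^\star_{\mathcal D}$, and at the end $v$ is the profit of $\hat x$. By Theorem 2, a stage accepted at level $\theta$ lowers $v$ by at most $\theta N$.

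Condition on the state at the start of a stage. Let $\theta_*$ be the first level in step 3 with $\theta_*N\ge9\mu_N$. Then

$$\theta_*\le\theta_0+12\mu_N/N .$$

From this level on, each trial is accepted with probability at least $1/2$. So the stage ends almost surely, and its expected loss is at most

$$N\theta_*\sum_{j\ge0}2^{-j-1}\Big(\frac43\Big)^j=\frac32N\theta_*\le\frac32\theta_0N+18\mu_N .$$

Summing over the stages and using (12), the total expected loss is at most

$$48m\theta_0+864\sum_{k=1}^m\frac{\mu_k}k .$$

This is the first inequality in (6). The second follows from $\mu_k\le2g$.

*Work.* Since $\theta_*\le\theta_0+12\gamma$, a stage takes $O(\log(2+m\gamma/\varepsilon))$ trials in expectation. Each program has $R+|A|\le3m$ variables. The encoding length of $\theta$ grows linearly in the number of trials, and this number has a geometric tail beyond $\theta_*$. The expected running time is therefore polynomial. This proves Theorem 3.

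*Proof of Corollary 1:* The lower bound is in Theorem 1. The analysis of the loss used only Assumption 1 and an optimal solution of the convexification satisfying (2). It therefore applies to a basic optimal solution of any restricted problem (3). The resulting menus are subsets of the $V_i$, so their margins are at most $\mu_k$. Some outcome is at least as good as the expectation, and letting $\varepsilon\to0$ gives the upper bound on $g$. The last inequality follows from $\mu_k\le\mu_m$. ∎

### D. Proof of Theorem 4

Šidák's inequality [20] states that the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. The following consequence is a standard argument going back to [12].

*Lemma 1:* Let $1\le l\le m$, $v_1,\dots,v_m\in\mathbb R^l$ and $\rho=\sqrt{2\ln(2m/l)}$. There is $t\in\mathbb R^l$ with $\|t\|_1\ge l/5$ and $|v_j^\top t|\le\rho\|v_j\|_2$ for all $j$.

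*Proof:* For a standard Gaussian $t$, each slab has probability at least $1-e^{-\rho^2/2}=1-l/(2m)$. Their intersection thus has probability at least $(1-l/(2m))^m\ge2^{-l}$. On the other hand,

$$\Pr\big[\|t\|_1\le l/5\big]\le(2\pi)^{-l/2}\frac{(2l/5)^l}{l!}\le\Big(\frac{2e}{5\sqrt{2\pi}}\Big)^l<2^{-l}. \qquad ∎$$

*Upper bound.* Take a steerable family with margins $s_1\ge s_2\ge\cdots$. It has at most $|I_2|\le n$ members. Consider its first $l$ switches. Put $a_i^\pm=H_iu_i^\pm$ and $v_j=(a^+_{ij}-a^-_{ij})_{i\le l}$, and let $t$ be given by Lemma 1.

Choose signs with $\xi_it_i=|t_i|$, and let $\lambda$ and $\lambda'$ steer $\xi$ and $-\xi$. Subtracting the two instances of (4a) gives

$$(\lambda'-\lambda)^\top(a_i^+-a_i^-)=2\xi_is_i .$$

Multiplying by $t_i$ and summing over $i\le l$,

$$\frac{2ls_l}{5}\le\sum_j(\lambda'_j-\lambda_j)\,v_j^\top t\le\rho\sum_j(\lambda_j+\lambda'_j)\|v_j\|_2 . \tag{13}$$

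Let $M$ be the component-wise maximum of the $2l$ vectors $a_i^\pm$. Then $\|v_j\|_2^2\le M_j\sum_{i\le l}(a^+_{ij}+a^-_{ij})$. By Cauchy–Schwarz, (7) and (10),

$$\sum_j\lambda_j\|v_j\|_2\le\big(\lambda^\top M\big)^{1/2}\Big(\sum_{i\le l}\lambda^\top(a_i^++a_i^-)\Big)^{1/2}\le\sqrt{2\gamma\tau}\,\sqrt{4\gamma l}.$$

The same holds for $\lambda'$, so (13) yields

$$s_l\le20\gamma\sqrt{\tau\ln(2m/l)/l}.$$

Thus $\mu_k$ is at most the sum of these bounds over $l\le\min\{k,n\}$. Both $\ln(2m/l)$ and $\sum_{k=l}^m1/k$ are at most $1+\ln(m/l)$, which in turn is at most $(1+\ln\frac mn)(1+\ln\frac nl)$. Therefore

$$\sum_{k=1}^m\frac{\mu_k}k\le20\gamma\sqrt\tau\,\Big(1+\ln\frac mn\Big)^{3/2}\sum_{l=1}^n\frac{(1+\ln(n/l))^{3/2}}{\sqrt l}.$$

The summand decreases in $l$, so the last sum is at most

$$\sqrt n\int_0^\infty e^{-z/2}(1+z)^{3/2}\,dz\le\sqrt n\,\sqrt{6\cdot26}<12.5\sqrt n .$$

Here we used Cauchy–Schwarz, the integrals with exponents $1$ and $2$ being $6$ and $26$. This proves (9).

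*Lower bound.* We adapt the Hadamard example of [21]. Let $Q$ be a $k\times k$ Hadamard matrix. Take $k$ subsystems $X_i=\{0,1\}$ of profit $1$, and $2k$ resources indexed by $(j,\pm)$. Subsystem $i$ uses $2\pm Q_{ji}\in\{1,3\}$ units of resource $(j,\pm)$. Each budget is half the total usage, so $\frac12\mathbf 1$ is feasible for $\mathcal P_{\rm LP}$ and has profit $k/2$.

If $x$ is feasible for $\mathcal P$ and $\chi=2x-\mathbf 1$, then $2\,\mathbf 1^\top\chi\pm(Q\chi)_j\le0$ for all $j$. Since $\|Q\chi\|_2=k$, we have $\|Q\chi\|_\infty\ge\sqrt k$. It follows that $\mathbf 1^\top x\le k/2-\sqrt k/4$.

Now take $L$ copies on disjoint resources. Then $m=2kL$, the argument of Section IV-A gives $\tau\le3L$, and the duality gap is at least $L\sqrt k/4=\sqrt{mL/32}$. ∎
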